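# Proper Brave Induction with Function Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji calls a constant-free hypothesis a proper solution of brave induction if no other solution leaves a strictly smaller set of minimal models or answer sets. In a finite function-free language, every solvable task has a proper solution. We ask when this remains true with function symbols, and answer the question for all finite first-order languages without equality. For clausal theories, normal programs and disjunctive programs alike, it holds if and only if the language is function-free or all its predicates and function symbols are unary. In the unary case, every solution can be refined to a proper one with finitely many answer sets. For clausal theories and disjunctive programs, such a refinement is computable and properness is decidable. In every other language with a function symbol, properness is $\Pi^0_2$-hard and the existence of a proper solution is $\Sigma^0_3$-hard. There, invented predicates restore existence for programs, but not for clausal theories.

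**Keywords:** Proper brave induction · Function symbols · Minimal models · Answer set programming · Regular trees

## 1 Introduction

In brave induction, due to Sakama and Inoue [19], a hypothesis explains an observation if the observation holds in some minimal model or answer set of the hypothesis together with the background knowledge. Many other models may remain. Ji [13] therefore proposed *proper* brave induction, which accepts a constant-free hypothesis only if its set of minimal models or answer sets is inclusion-minimal among all solutions.

Ji notes that a proper solution exists whenever a brave solution does. The reason is that the language of [13] is function-free and has finitely many interpretations. The proposal, however, is motivated by Shapiro's model inference [20], whose worlds consist of numbers, lists and other terms built with function symbols. In such worlds a hypothesis may be improvable forever.

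*Example 1.* A school admits one student after another:

$$B:\ student(0),\quad student(s(X))\leftarrow student(X),$$
$$O:\ euro(0),\quad asia(s(0)),\quad euro(s^2(0)).$$

The clause $H_1: euro(X)\vee asia(X)\leftarrow student(X)$ is a brave solution with continuum many minimal models. Adding the clauses

$$\leftarrow euro(X),\ asia(s(X)),\dots,asia(s^n(X)),\ euro(s^{n+1}(X))$$

for $n=2,3,\dots$ in turn gives an infinite chain of solutions, each strictly better than the last.

Now add to $H_1$ only $\leftarrow euro(X),euro(s(X))$ and $\leftarrow asia(X),asia(s(X))$. The two alternating sequences remain, and this clausal theory is proper. Indeed, a better one would keep just the sequence starting with a European. Having no constants, it would also hold in the shifted sequence, which would contain a second minimal model.

We determine the finite languages in which such a way out always exists. They are the function-free languages and the languages whose predicates and function symbols are all unary (Theorem 1). The main step concerns clausal theories, where adding clauses can create new minimal models. We then consider predicate invention (Theorem 2) and the decision problems for proper solutions (Theorems 3 and 4).

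## 2 Preliminaries

A *language* $\mathcal L$ has a finite nonempty set $C$ of constants, a finite nonempty set of predicates, and a finite set of function symbols. Predicates and function symbols have positive arity, and there is no equality. We call $\mathcal L$ *unary* if it has a function symbol and all its predicates and function symbols have arity one. An *interpretation* is a set of ground atoms. Theories, programs and observations are finite.

### 2.1 Clausal Theories and Answer Set Programs

A *program* is a set of rules

$$A_1\vee\dots\vee A_k\leftarrow A_{k+1},\dots,A_m,\ not\,A_{m+1},\dots,not\,A_n,$$

each standing for its ground instances. As in [13], no safety condition is imposed. A rule is *normal* if $k\le1$ and a *constraint* if $k=0$.

The reduct $P^M$ consists of the ground instances whose negated atoms all lie outside $M$, with their negative literals deleted. An *answer set* of $P$ is an interpretation $M$ that is a minimal model of $P^M$. We write $AS(P)$ for the set of answer sets.

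A *clausal theory* is identified with a program without $not$, so its answer sets are its minimal models. A *negative clause* is a constraint without $not$. We use three standard facts.

- **(F1)** If $K$ is a set of constraints, then $AS(P\cup K)=\{M\in AS(P)\mid M\models K\}$.
- **(F2)** Answer sets are minimal models. An answer set of $P$ that satisfies $P'$ is an answer set of $P\cup P'$.
- **(F3)** Every model of a clausal theory contains a minimal model. This follows from Zorn's lemma, since the intersection of a chain of models is a model.

### 2.2 Proper Brave Induction

A *task* $(B,O)$ consists of background knowledge $B$ and an observation $O$. We consider the three settings of [13].

- In the *clausal* setting $\langle L_{CT},L_{CT},L_{CT^V}\rangle$, the background, the observation and the hypotheses are clausal theories.
- In the *disjunctive* setting $\langle L_{ASP},L_{GL},L_{ASP^V}\rangle$, the background and the hypotheses are programs, and $O$ is a set of ground literals.
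- The *normal* setting $\langle L_{NLP},L_{GL},L_{NLP^V}\rangle$ is the same with normal programs.

Hypotheses contain no constants, but may contain function symbols.

**Definition 1.** A hypothesis $H$ is a *solution* of $(B,O)$ if some member of $AS(B\cup H)$ satisfies $O$. A *refinement* of $H$ is a solution $H'$ with $AS(B\cup H')\subseteq AS(B\cup H)$. A solution is *proper* if equality holds for all its refinements.

By the answer sets of a solution $H$ we mean those of $B\cup H$.

### 2.3 Unary Languages and Regular Trees

Let $\mathcal L$ be unary, and let $W$ be the set of words over its function symbols. For a term $t$, put $t\cdot\varepsilon=t$ and $t\cdot xf=f(t\cdot x)$.

A *tree* $u$ is a set of pairs $(x,p)$, where $x\in W$ and $p$ is a predicate. Its *subtree* at $x$ and its *$r$-window* are

$$u/x=\{(y,p)\mid (xy,p)\in u\},\qquad u|_r=\{(x,p)\in u\mid |x|\le r\}.$$

A tree is *regular* if it has finitely many subtrees. A set of trees is *closed* if it contains all subtrees of its members. A finite closed set is described by a finite automaton whose states are its members.

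The tree of an interpretation $M$ at a ground term $t$ is $M_t=\{(x,p)\mid p(t\cdot x)\in M\}$. We identify $M$ with the tuple $(M_c)_{c\in C}$, and call it regular if all these trees are regular. Thus $T^C$ is the set of interpretations with $M_c\in T$ for every constant $c$.

**Proposition 1 (Büchi [3], Rabin [17, 18]).** *The monadic second-order (MSO) theory of $W$ with the successor functions $x\mapsto xf$ is decidable. Every satisfiable MSO formula with free set variables is satisfied by regular sets, and automata for such sets can be computed.*

An interpretation is a finite tuple of subsets of $W$, and a quantifier over ground terms amounts to a choice of a constant and a word. So $M\models P$, $J\models P^M$ and $M\in AS(P)$ are MSO formulas.

The next lemma is the familiar fact that a finite shift is of finite type; see [6] for tree shifts.

**Lemma 1.** *From a finite closed set $T$ one can compute a constant-free clausal theory $\Theta_T$ and a constant-free set $\Gamma_T$ of constraints, each having $T^C$ as its set of models.*

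*Proof.* Choose $r$ such that distinct members of $T$ have distinct $r$-windows. For each $(r+1)$-window that is not the window of a member of $T$, state that the tree at $X$ does not have this window. This can be written as a clause or as a constraint. All members of $T^C$ satisfy these statements.

Conversely, let $M$ satisfy them, and let $\theta(t)\in T$ have the same $(r+1)$-window as $M_t$. The trees $\theta(f(t))$ and $\theta(t)/f$ belong to $T$ and have the same $r$-window, so they are equal. By induction $\theta(c\cdot x)=\theta(c)/x$. Comparing root labels gives $M_c=\theta(c)$. ∎

## 3 Motivations

Preferring fewer answer sets could fail in two ways. A given solution might have no proper refinement. Worse, a solvable task might have no proper solution at all. Our main result shows that both failures occur in exactly the same languages.

**Theorem 1.** *For a language $\mathcal L$ and any of the three settings, the following are equivalent.*

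1. *$\mathcal L$ is function-free or unary.*
2. *Every solution of every task has a refinement with finitely many answer sets.*
3. *Every solution of every task has a proper refinement.*
4. *Every task that has a solution has a proper solution.*

For programs in a unary language, the route to (2) is short. We pick a regular answer set satisfying $O$, let $T$ be the set of its subtrees, and add $\Gamma_T$. By (F1), this only removes answer sets. For clausal theories the same route fails.

*Example 2.* Let $O=\{p(0)\}$, $H=\emptyset$, and

$$B=\{p(0)\vee q(0),\quad q(s(X))\leftarrow p(X),\quad q'(s(X))\leftarrow p(X)\}.$$

The minimal models are $M=\{p(0),q(s(0)),q'(s(0))\}$ and $\{q(0)\}$. If $T$ is the set of subtrees of $M$, then $B\cup\Theta_T$ has the new minimal model $\{q(0),q'(0)\}$. So $\Theta_T$ is not a refinement of $H$.

To repair this, we must add to $T$ an old minimal model below each new one. The subtrees of the added models may create further new minimal models, and so on. We show next how to choose the added trees so that this process ends.

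## 4 Existence of Proper Solutions

### 4.1 Unary Languages

Let $\mathcal L$ be unary. Order the pairs $(x,p)$ first by the length of $x$, then lexicographically by $x$, and then by $p$. This order has type $\omega$ and is preserved by prefixing a function symbol to the words. Write $u\prec v$ if the first pair on which the trees $u$ and $v$ differ belongs to $v$. This is a linear order, and $u\subsetneq v$ implies $u\prec v$.

Fix $r$, and let "window" mean $r$-window. A *mode* is a pair $m=(U,w)$, where $U$ is a set of windows and $w\in U$. There are finitely many modes. Put

$$Y_m=\{v\mid v|_r=w\text{ and }(v/x)|_r\in U\text{ for all }x\in W\}.$$

**Definition 2.** If some member of $Y_m$ is contained in $u$, the *lowering* $\lambda_m(u)$ is the $\prec$-least such member. Otherwise it is undefined.

The least member exists. Decide the pairs in order, omitting a pair whenever some candidate that agrees with the earlier decisions omits it. The resulting tree is a candidate, because each condition on candidates involves finitely many pairs.

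**Lemma 2.** *Let $v=\lambda_m(u)$.*

*(a) If $v'\in Y_m$ and $v'\subseteq v$, then $v'=v$.*

*(b) For every function symbol $f$ there is a mode $m'$ with $v/f=\lambda_{m'}(u/f)$.*

*Proof.* (a) If $v'\subsetneq v$, then $v'\subseteq u$ and $v'\prec v$, contrary to the choice of $v$.

(b) Let $m=(U,w)$ and $m'=(U,(v/f)|_r)$. We have $v/f\in Y_{m'}$ and $v/f\subseteq u/f$. So $z=\lambda_{m'}(u/f)$ is defined, and $z\preceq v/f$.

Obtain $v'$ from $v$ by replacing the subtree at $f$ with $z$. Then $v'\subseteq u$. Since $z$ and $v/f$ have the same window, $v'$ has window $w$. Every other subtree of $v'$ is a subtree of $v$ or of $z$, so $v'\in Y_m$. If $z\prec v/f$, then $v'\prec v$, which is impossible. Hence $z=v/f$. ∎

**Lemma 3.** *Every finite closed set $T_0$ is contained in a finite closed set $T$ that contains all lowerings of its members.*

*Proof.* Let $T$ consist of the last terms of all sequences $u_0,\dots,u_n$ with $n\ge0$, $u_0\in T_0$ and $u_i=\lambda_{m_i}(u_{i-1})$. By Lemma 2(b), $u_0/f,\dots,u_n/f$ is again such a sequence. So $T$ is closed.

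Suppose that $m_i=m_j$ with $i<j$. Then $u_j\subseteq u_i$ and $u_j\in Y_{m_i}$, so $u_j=u_i$ by Lemma 2(a). Steps $i+1,\dots,j$ can therefore be deleted. Every member of $T$ is thus reached without repeating a mode, and $T$ is finite. ∎

**Proposition 2.** *Let $P$ be a clausal theory and $M$ a regular interpretation in a unary language. There is a finite closed set $T$ such that $M\in T^C$ and*

$$AS(P\cup\Theta_T)=AS(P)\cap T^C.$$

*Proof.* Let $r$ bound the nesting depth of function symbols in $P$. Obtain $T$ from Lemma 3, with $T_0$ the set of subtrees of the trees $M_c$.

For an interpretation $N$, let $U(N)$ be the set of windows of all trees $N_t$. We claim:

> If $N'\models P$, $U(N'')\subseteq U(N')$, and $N''_c|_r=N'_c|_r$ for all $c\in C$, then $N''\models P$.

Indeed, suppose that $N''$ violates a clause under a substitution $X_i\mapsto t_i$. Choose terms $t_i'$ with $N'_{t'_i}|_r=N''_{t_i}|_r$. Each atom of the clause has the form $p(X_i\cdot x)$ or $p(c\cdot x)$ with $|x|\le r$. So $N'$ violates the clause under $X_i\mapsto t_i'$. This proves the claim.

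By Lemma 1 and (F2), $AS(P)\cap T^C\subseteq AS(P\cup\Theta_T)$. For the converse, let $N\in T^C$ be a model of $P$ that is not a minimal model of $P$. Take a model $N'\subsetneq N$ of $P$, and define $N''$ by

$$N''_c=\lambda_{m_c}(N_c),\qquad m_c=(U(N'),\,N'_c|_r).$$

These lowerings are defined, since $N'_c$ is a candidate. We have $N''\in T^C$ and $N''\subseteq N$, and $N''\models P$ by the claim. For a constant $c$ with $N'_c\ne N_c$, we have $N''_c\preceq N'_c\prec N_c$. So $N''\subsetneq N$, and $N$ is not a minimal model of $P\cup\Theta_T$. ∎

### 4.2 The Remaining Languages

In this subsection, $\mathcal L$ is neither function-free nor unary. A *binary tree* is a prefix-closed subset of $\{0,1\}^*$, and its *paths* are its infinite branches. A path is *isolated* if no other path extends some finite prefix of it. By a theorem of Kleene, there is an infinite computable binary tree $R_0$ without a computable path; see [21].

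We encode paths as answer sets. The background must control every ground atom of $\mathcal L$, because a program could use spare atoms to define a particular path (see Theorem 2). Fix a constant $c$, and call a ground atom *pure* if it contains no other constant.

**Lemma 4.** *From an algorithm for a computable binary tree $R$ one can compute a normal program $B_R$ in $\mathcal L$ with the following properties.*

*(a) The models of $B_R$ correspond bijectively to the paths of $R$. There is a computable family of pure atoms $A_{n,b}$ such that the model for a path $\alpha$ contains $A_{n,b}$ if and only if $\alpha(n)=b$.*

*(b) Every model of $B_R$ is an answer set and consists of pure atoms.*

*(c) For every pure atom $A$ there is a constant-free negative clause $\delta_A$ that holds in a model $M$ of $B_R$ if and only if $A\notin M$.*

*Proof.* Take a deterministic Turing machine with a one-way infinite tape, whose cells carry a read-only bit and a work symbol. The machine tests the prefixes of the bit sequence in turn, and halts when it finds one outside $R$.

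Describe a run by an array $\tau:\mathbb N^2\to Q=\{1,\dots,k-1\}$. Here $\tau(x,y)$ codes the content of cell $x$ at time $y$, together with the state if the head is there. The nonhalting runs are exactly the arrays with these local properties:

- no halting state occurs;
- at time $0$ all work symbols are blank, and the head is only at cell $0$, in the initial state;
- $\tau(0,y+1)$ is the prescribed function of $\tau(0,y)$ and $\tau(1,y)$;
- $\tau(x+1,y+1)$ is the prescribed function of $\tau(x,y)$, $\tau(x+1,y)$ and $\tau(x+2,y)$.

They correspond bijectively to the paths of $R$.

Choose a function symbol $f$, put $s(X)=f(X,c,\dots,c)$, and write $n$ for the numeral $s^n(c)$. If some predicate $p$ has arity at least two, put $E(X,Y)=p(X,Y,c,\dots,c)$. Otherwise some function symbol $g$ has arity at least two, and we put $E(X,Y)=p(g(X,Y,c,\dots,c))$ for any predicate $p$. In both cases, distinct pairs of ground terms give distinct atoms. Put $G(Y)=E(c,Y)$. The intended models are

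$$M_\tau=\{E(0,ky)\mid y\in\mathbb N\}\cup\{E(kx+\tau(x,y),ky)\mid x,y\in\mathbb N\}.$$

The program has five parts.

1. Constraints forbidding every ground atom that is not an instance of $E(c,c)$, $E(c,s^k(Y))$ or $E(s(X),Y)$. These three atoms repeat no variable, so being an instance depends only on the symbols above some fixed depth. Cut ground atoms at that depth, replacing the subterms there by distinct variables. Finitely many patterns result, and we forbid the unwanted ones.
2. The fact $G(c)$, the rule $G(s^k(Y))\leftarrow G(Y)$, and the constraint $\leftarrow G(s^k(Y)),not\,G(Y)$.
3. The constraints $\leftarrow E(X,Y),not\,G(Y)$ and
$$\leftarrow E(s(X),Y),\ not\,G(s^2(X)),\dots,not\,G(s^k(X)).$$
4. For each $q\in Q$, the rule with head $E(s^q(X),Y)$ whose body consists of $G(X)$, $G(Y)$ and all $not\,E(s^{q'}(X),Y)$ with $q'\in Q\setminus\{q\}$. For distinct $q,q'\in Q$, the constraint $\leftarrow G(X),E(s^q(X),Y),E(s^{q'}(X),Y)$.
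5. A constraint for each combination of entries that violates a local property. Write "$\tau(x+i,y+j)=q$" as $E(s^{ki+q}(X),s^{kj}(Y))$, add $G(X),G(Y)$ to the body, and substitute $c$ for $X$ or $Y$ in the conditions on the boundary.

Consider any model. By parts 1 and 2 and induction on terms, $G$ holds exactly of the numerals divisible by $k$. By parts 1 and 3, every other true atom is $E(kx+q,ky)$ for some $q\in Q$. By part 4, exactly one $q$ occurs for each $(x,y)$. By part 5, the model is $M_\tau$ for a nonhalting run $\tau$. Conversely, each such $M_\tau$ satisfies all five parts.

This gives (a), with $A_{n,b}=E(kn+q,0)$ for the code $q$ of cell $n$ at time $0$ when its bit is $b$. In the reduct with respect to $M_\tau$, parts 2 and 4 derive every atom of $M_\tau$. This gives (b).

For (c), let $A[Z]$ be $A$ with each occurrence of $c$ replaced by the variable $Z$. The only atom $E(n,n)$ in $M_\tau$ is $E(0,0)$. So the only true instance of $E(c,c)[Z]$ has $Z=c$. We may therefore take $\delta_A$ to be $\leftarrow E(c,c)[Z],\,A[Z]$. ∎

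In the clausal setting we read $B_R$ as a clausal theory, moving negated body atoms into the head. The models are unchanged, and they are all minimal by (b) and (F2). So Lemma 4 still holds.

**Lemma 5.** *Let $R$ be a computable binary tree, and consider the task $(B_R,\emptyset)$ in any of the three settings.*

*(a) If $R$ has an isolated path, the task has a proper solution.*

*(b) If the task has a proper solution, $R$ has a computable path. In the clausal setting this remains true over every extension of $\mathcal L$ by predicates.*

*Proof.* By Lemma 4(b) and (F2), for every hypothesis $H$ in $\mathcal L$ the answer sets of $B_R\cup H$ are exactly its models.

(a) Suppose that the first $\ell$ bits isolate the path $\alpha$. The clauses $\delta_A$ with $A=A_{n,1-\alpha(n)}$ and $n<\ell$ form a solution with one answer set. It is proper.

(b) Let $H$ be proper. First, every model of $B_R\cup H$ has the same $\mathcal L$-atoms as some answer set. Over $\mathcal L$ we have just seen this. In the clausal setting with new predicates, the model contains a minimal model by (F3). The two have the same $\mathcal L$-atoms, since no model of $B_R$ over $\mathcal L$ strictly contains another.

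Suppose that two answer sets differ on an $\mathcal L$-atom $A$. This atom is pure. By (F1), adding $\delta_A$ removes one of the two, keeps the other, and creates no answer set. This contradicts properness.

So all models of $B_R\cup H$ have the same set $M$ of $\mathcal L$-atoms. An $\mathcal L$-atom $A$ belongs to $M$ if and only if $\neg A$ and the ground instances of $B_R\cup H$ are jointly unsatisfiable. By compactness, this condition is recursively enumerable. In the same way, $A\notin M$ is recursively enumerable. Hence $M$ is computable, and so is its path. ∎

### 4.3 The Classification

*Proof of Theorem 1.* (1)⇒(2). A function-free language has finitely many interpretations. So let $\mathcal L$ be unary and let $H$ be a solution. By Proposition 1, $B\cup H$ has a regular answer set $M$ satisfying $O$.

For programs, let $T$ be the set of subtrees of the trees $M_c$, and put $H'=H\cup\Gamma_T$. For clausal theories, take $T$ from Proposition 2 with $P=B\cup H$, and put $H'=H\cup\Theta_T$. In both cases

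$$AS(B\cup H')=AS(B\cup H)\cap T^C,$$

which is finite and contains $M$.

(2)⇒(3). A refinement with the least number of answer sets is proper.

(3)⇒(4) is immediate.

(4)⇒(1). If (1) fails, the task $(B_{R_0},\emptyset)$ has the solution $\emptyset$, since $R_0$ has a path by König's lemma. By Lemma 5(b), it has no proper solution. ∎

A proper solution has the same answer sets as the refinement $H'$ constructed above. This gives:

**Corollary 1.** *In a unary language, every proper solution has finitely many answer sets, and all of them are regular.*

A solution is *cautious* if all its answer sets satisfy $O$. It is *proper cautious* if its set of answer sets is inclusion-minimal among cautious solutions [13].

**Corollary 2.** *Theorem 1 also holds for cautious and proper cautious solutions.*

*Proof.* Every refinement of a cautious solution is cautious, and for $O=\emptyset$ every solution is cautious. So the same proof applies. ∎

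### 4.4 Predicate Invention

A learner may try to overcome the failure by inventing predicates. Here the settings separate.

**Theorem 2.** *Let $\mathcal L$ be neither function-free nor unary.*

*(a) Some clausal task has a solution over $\mathcal L$, but no proper solution over any extension of $\mathcal L$ by predicates.*

*(b) A normal or disjunctive task $(B,O)$ has a proper solution over some extension of $\mathcal L$ by predicates if and only if some model of $B$ satisfies $O$.*

*Proof.* Part (a) is Lemma 5(b) applied to $R_0$. In (b), necessity is clear. For sufficiency we use two known results.

- Every nonempty $\Pi^0_1$ class of sets has a $\Delta^0_2$ member (Kreisel; see [21]).
- Every recursively enumerable relation on the ground terms is defined in the least model of a finite definite program with new predicates, but no new constants or function symbols [1].

The models of $B$ satisfying $O$ form a nonempty $\Pi^0_1$ class. Let $M$ be a $\Delta^0_2$ member. For each predicate $p$ there is then a recursively enumerable relation $q_p$ such that $p(\bar t)\in M$ if and only if $q_p(\bar t,t')$ fails for some ground term $t'$. Take a definite program, using only new predicates, that defines all the $q_p$.

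In each of its rules, replace every constant $d$ by a new variable $Z_d$ and add $is_d(Z_d)$ to the body. Obtain $H$ by adding the following rules for all function symbols $f$, constants $d$ and predicates $p$ of $\mathcal L$:

$$comp(f(\bar X)),$$
$$is_d(X)\leftarrow not\,comp(X),not\,no_d(X),\qquad no_d(X)\leftarrow not\,comp(X),not\,is_d(X),$$
$$p'(\bar X)\leftarrow not\,q_p(\bar X,Y),\qquad p(\bar X)\leftarrow p'(\bar X),\qquad \leftarrow p(\bar X),not\,p'(\bar X).$$

The program $H$ is normal and constant-free. The rules with a new predicate in the head mention no old predicate. By the splitting theorem [15], the new atoms of any answer set of $B\cup H$ form an answer set of these rules. Such an answer set is determined by the extensions of the $is_d$, which are subsets of $C$. Moreover, each $p$ has the same extension as $p'$. So $B\cup H$ has finitely many answer sets.

Choosing $is_d=\{d\}$ for all $d$ gives an answer set of $H$ whose old atoms form $M$. By (F2), it is an answer set of $B\cup H$. Thus $H$ is a solution, and a refinement with the least number of answer sets is proper. ∎

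## 5 Computational Complexity

We first make the unary case effective. For a map $h$ from $C$ to ground terms, let $h(A)$ be the atom $A$ with each constant $c$ replaced by $h(c)$. The *pullback* $h^{-1}(M)=\{A\mid h(A)\in M\}$ has the tree $M_{h(c)}$ at $c$.

If $H$ is constant-free, then $h$ maps ground instances of $H$ to ground instances of $H$. Consequently

$$J\models H^N\ \text{ and }\ h^{-1}(N)\subseteq M\quad\text{imply}\quad h^{-1}(J)\models H^M.\tag{1}$$

Indeed, if the negated atoms of an instance avoid $M$, those of its image avoid $N$, so $J$ satisfies the reduct of the image. Taking $J=N$ and $M=h^{-1}(N)$ shows that pullbacks of models of $H$ are models of $H$.

Given a finite closed set $T$, choose $r$ such that $u|_r\subseteq v|_r$ implies $u\subseteq v$ for all $u,v\in T$. Take a variable $X_c$ for each constant $c$, and consider the atoms $p(X_c\cdot x)$ with $|x|\le r$. For $N\in T^C$, let $D(N)$ consist of those with $p(c\cdot x)\in N$, and let $\bar D(N)$ consist of the others.

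For members of $T^C$, we have $D(N)\subseteq D(N')$ if and only if $N\subseteq N'$. Under the substitution $X_c\mapsto h(c)$, the atoms that become true in $N$ are exactly those of $D(h^{-1}(N))$.

**Lemma 6.** *In a unary language, let $M$ be a regular answer set of $B\cup H$, where $H$ is constant-free. One can compute a constant-free disjunctive program $H_M$ such that*

$$M\in AS(B\cup H_M)\subseteq AS(B\cup H')$$

*for every constant-free program $H'$ with $M\in AS(B\cup H')$.*

*Proof.* Let $S$ be the set of subtrees of the trees $M_c$. The pullbacks of $M$ are exactly the members of $S^C$. For $N\in S^C$, call $J$ a *witness against $N$* if $J\subsetneq N$, $J\models B^N$, and there is no $h$ with

$$h^{-1}(N)\subseteq M,\qquad h^{-1}(J)\subsetneq M,\qquad h^{-1}(J)\models B^M.\tag{2}$$

This is an MSO condition on $J$. The map $h$ is a tuple of ground terms, the interpretations $M$ and $N$ are fixed and regular, and a copy of a fixed regular tree placed at a variable node is MSO-definable. By Proposition 1, we can decide which $N$ have a witness and compute a regular witness $J_N$ for each of them.

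Let $T$ consist of $S$ and all subtrees of these witnesses, and define $D$ with respect to $T$. Let $H_M$ consist of the constraints $\Gamma_S$, the clauses $\Theta_T$, and the rules

$$\rho_J:\quad \bigvee\bigl(D(M)\setminus D(J)\bigr)\leftarrow D(J),\ not\,\bar D(M)$$

for all $J\in T^C$ with $J\subsetneq M$ and $J\models B^M$. Here $not$ is applied to each atom of $\bar D(M)$. For $J'\subseteq N'$ in $T^C$ we have

$$J'\not\models\{\rho_J\}^{N'}\iff h^{-1}(N')\subseteq M\text{ and }h^{-1}(J')=J\text{ for some }h.\tag{3}$$

Indeed, the instance given by $h$ survives in the reduct exactly when $h^{-1}(N')\subseteq M$. In that case $D(h^{-1}(J'))\subseteq D(M)$, so $J'$ violates it exactly when $D(h^{-1}(J'))=D(J)$.

We show that $M\in AS(B\cup H_M)$. Clearly $M$ satisfies $B$, $\Gamma_S$ and $\Theta_T$. If it violated $\rho_J$, then $J$ would be a pullback of $M$ by (3). By (1) we would have $J\models(B\cup H)^M$, contradicting $M\in AS(B\cup H)$. Next, suppose that $J\subsetneq M$ satisfies $(B\cup H_M)^M$. Then $J\in T^C$ because of $\Theta_T$, so $\rho_J\in H_M$. But $J$ violates $\{\rho_J\}^M$, by (3) with $h$ the identity.

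Now let $N\in AS(B\cup H_M)$. Then $N\in S^C$ because of $\Gamma_S$. There is no witness against $N$. Otherwise $J_N\subsetneq N$ would satisfy $B^N$, $\Gamma_S^N$ and $\Theta_T$, and by (3) also every $\{\rho_J\}^N$.

Finally, let $H'$ be constant-free with $M\in AS(B\cup H')$. As a pullback of $M$, the interpretation $N$ satisfies $H'$. Suppose that $J\subsetneq N$ satisfies $(B\cup H')^N$. Since $J$ is not a witness, some $h$ satisfies (2). By (1), $h^{-1}(J)\subsetneq M$ is a model of $(B\cup H')^M$, a contradiction. Hence $N\in AS(B\cup H')$. ∎

**Theorem 3.** *In a unary language, in the clausal and disjunctive settings, a proper refinement of a given solution can be computed. It is decidable whether a given hypothesis is a proper solution.*

*Proof.* By Proposition 1, it is decidable whether a hypothesis is a solution and whether one solution refines another. Given a solution $H$, enumerate finite closed sets $T$ until $H_1$ refines $H$, where $H_1=H\cup\Theta_T$ for clausal theories and $H_1=H\cup\Gamma_T$ for programs. The search ends by the proof of Theorem 1. We can list the answer sets of any refinement of $H_1$ by testing the members of $T^C$.

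*Disjunctive setting.* Among the answer sets $M$ of $H_1$ that satisfy $O$, choose one for which $H_M$ has the fewest answer sets. By Lemma 6, $H_M$ refines $H_1$. Any refinement $H'$ of $H_M$ has an answer set $M'$ satisfying $O$, and

$$AS(B\cup H_{M'})\subseteq AS(B\cup H')\subseteq AS(B\cup H_M).$$

By the choice of $M$, these sets are equal. So $H_M$ is proper.

*Clausal setting.* For $N\in T^C$, let $\gamma_N$ be the clause $\bigvee\bar D(N)\leftarrow D(N)$. A member $M$ of $T^C$ violates $\gamma_N$ exactly when $N$ is a pullback of $M$. For $\mathcal E\subseteq T^C$, put $H_{\mathcal E}=H_1\cup\{\gamma_N\mid N\in\mathcal E\}$.

Let $H'$ be any refinement of $H_1$, and put $F=AS(B\cup H')$. Let $\mathcal E$ consist of the members of $T^C$ that are not pullbacks of members of $F$. Every member of $F$ satisfies $B\cup H_{\mathcal E}$.

Conversely, a model $N$ of $B\cup H_{\mathcal E}$ lies in $T^C$. It lies outside $\mathcal E$, since it violates $\gamma_N$. It is therefore a pullback of a member of $F$, and satisfies $B\cup H'$. By (F3), it contains a member of $F$. As no member of $F$ strictly contains another, $AS(B\cup H_{\mathcal E})=F$.

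Thus every refinement of $H_1$ has the same answer sets as some $H_{\mathcal E}$. Among the finitely many $H_{\mathcal E}$ that refine $H_1$, one with the fewest answer sets is proper.

In both settings, a solution is proper if and only if it has the same answer sets as the computed refinement. ∎

**Theorem 4.** *Fix a language that is neither function-free nor unary, and any of the three settings. Deciding whether a hypothesis is a proper solution is $\Pi^0_2$-hard, and deciding whether a proper solution exists is $\Sigma^0_3$-hard. Both bounds hold for tasks that the empty hypothesis solves.*

*Proof.* We use standard index-set constructions; compare [8]. For a recursively enumerable set $V$, define a computable binary tree $R_V$ by levels. Start with the stem $\sigma_0=\varepsilon$. Level $n$ consists of the strings $\sigma_n\beta$ of length $n$ with $\beta\in R_0$. If a new element enters $V$ at stage $n$, let $\sigma_{n+1}$ be the leftmost string of level $n$. Otherwise let $\sigma_{n+1}=\sigma_n$.

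Every level is nonempty, and its strings extend strings of the previous level. If $V$ is infinite, the stems grow without bound and $R_V$ has exactly one path. Then $\emptyset$ is a proper solution of $(B_{R_V},\emptyset)$. If $V$ is finite, the paths of $R_V$ are those of $R_0$ with a fixed prefix. Then $\emptyset$ is a solution, but it is not proper, by Lemma 5(b). Since infinitude of $V$ is $\Pi^0_2$-complete, the first bound follows.

Every $\Sigma^0_3$ set has the form $\{e\mid V_{e,i}\text{ is infinite for some }i\}$, with uniformly enumerable sets $V_{e,i}$. The tree $R_0$ has infinitely many leaves, since otherwise it would have a computable path. List them computably, and obtain $R^e$ by attaching $R_{V_{e,i}}$ at the $i$th leaf. The trees $R^e$ are uniformly computable and have paths.

If some $V_{e,i}$ is infinite, then $R^e$ has an isolated path. Otherwise it has no computable path. Lemma 5 gives the second bound. ∎

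## 6 Related Work

The closest work is Ji [13], which introduced proper solutions, observed their existence in finite function-free languages, and studied their complexity in the propositional case. Sakama and Inoue [19] and Law, Russo and Broda [14] study the complexity of brave induction and related frameworks, without the properness condition. Ten Cate, Dalmau, Funk and Lutz [5] study the existence of extremal hypotheses for conjunctive queries. We know of no earlier treatment of proper solutions over an infinite Herbrand universe.

Unary languages form a classical decidable case of first-order logic [2]. Eiter and Šimkus [10] exploit forest-shaped models to decide reasoning tasks for disjunctive programs with function symbols. The theorems of Büchi and Rabin supply one regular minimal model. Proposition 2 goes further by placing it in a finite family that constant-free clauses can isolate without creating new minimal models. The rules $\rho_J$ of Lemma 6 adapt the propositional technique of excluding a countermodel by a single rule [4, 9].

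The negative results use established ideas. Representing paths by stable models goes back to Marek, Nerode and Remmel [16]; see also [7]. Forcing noncomputable arrays by local conditions goes back to Hanf [11]. Lemma 5(b) is a form of the Kuznetsov argument that finitely presented maximal objects are computable, which Jeandel [12] develops in general. Lemma 4 makes these ideas work inside each given language, against arbitrary constant-free hypotheses.

## 7 Conclusion

Among finite languages with function symbols, the unary ones are exactly those in which brave solvability guarantees a proper solution. In them, every solution has a proper refinement, and a proper solution leaves only finitely many regular worlds. A single predicate or function symbol of higher arity destroys the guarantee. Predicate invention recovers it for programs, but not for clausal theories.

Two decision problems for unary languages are not settled here: whether a given hypothesis is proper in the normal setting, and whether a given task has a constant-free solution at all.
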